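# Curvature and the plug-in property of kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider $n$ independent observations from a compactly supported density on $\mathbb R^d$, $d\ge2$, of Hölder smoothness $t\ge0$, where $t=0$ means bounded. An estimator is 'plug-in' for a class of sets if its mean integrated squared error has the optimal order and it differs from the empirical measure by $o(n^{-1/2})$ in mean, uniformly over sets and densities. We allow kernels whose shape changes with $n$, and prove lower bounds for all linear estimators. For distribution functions, and for polyhedra with finitely many given normals and boundedly many faces, plug-in kernels exist for all $d$ and $t$, at no first order cost in squared error. For half-spaces, or the translates of one bounded $C^2$ domain, no linear estimator is plug-in for any $t$. The translates of a bounded piecewise smooth set admit plug-in kernels for all $t\ge0$ if and only if the set is polyhedral. We also obtain necessary and sufficient conditions, for each $t$, for products of $C^2$ domains and for all planar convex bodies. Finally, for each $t<d/2$, we give a translation invariant pregaussian class on which no linear estimator has risk of order $n^{-1/2}$.

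**Mathematics subject classification** Primary: 62G07; Secondary: 60F05, 42B10

**Keywords** Kernel density estimation · Uniform central limit theorem · Plug-in property · Linear estimators · Curvature

## 1 Introduction

Let $\mathbb P_n$ be the empirical measure of a sample $X_1,\dots,X_n$ from a law $\mathbb P$ on $\mathbb R^d$ with density $p$. It estimates the probabilities of the sets in a Donsker class efficiently, but it has no density. The kernel estimator $\mathbb P_n*K_h$, with $K_h=h^{-d}K(\cdot/h)$, attains the minimax rate in mean integrated squared error (MISE) if $p$ has smoothness $t$ and $h\simeq n^{-1/(2t+d)}$. Bickel and Ritov [4] asked when one estimator can do both jobs, and called this the plug-in property. They showed that such estimators exist for quadrants. Our question is what can be achieved with kernels.

Giné and Nickl [8], building on [19, 21], proved uniform central limit theorems (UCLTs) for $\mathbb P_n*K_h$ at the optimal bandwidth for many classes on the real line. See [3] for later work in one dimension. For classes of sets in $\mathbb R^d$, their Proposition 4 essentially requires $\sqrt n\,h^{t+1}\to0$. This narrowly excludes the optimal bandwidth in the plane, and excludes it by a power of $n$ when $d\ge3$. The same difficulty was noticed in [4] for distribution functions. It is left open in [8] how far the restriction can be relaxed.

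The first purpose of this article is to show that the answer depends on the curvature of the sets. The densities are compactly supported throughout, and kernels may change shape with $n$.

1. For flat boundaries the restriction can be removed. Any classical kernel can be corrected so that the estimator is plug-in for distribution functions and for polyhedra with given normals, in every dimension. The MISE grows by a factor of at most $1+o(1)$ (Theorem 3).
2. For curved boundaries it cannot be removed by any linear method. A linear estimator with integrated variance $V/n$ has worst case bias at least $c(1+V)^{-(t+1)/d}$ on the translates of any bounded $C^2$ domain, and on half-spaces (Theorem 4). This order is attained by classical kernels.
3. Three families of sets can be classified completely. A bounded piecewise smooth set admits plug-in kernels for all $t\ge0$ exactly when it is polyhedral (Corollary 1). For products of $C^2$ domains there is an explicit condition on $t$ and the dimensions of the factors (Theorem 5). A planar convex body admits a plug-in kernel exactly when its curvature vanishes almost everywhere (Theorem 6). In each case, where kernels fail, all linear estimators fail.

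The second purpose concerns the other theme of [8]. Following Radulović and Wegkamp [13], one expects smoothing to give a UCLT as soon as the class is pregaussian. This is confirmed in [8, 14] under additional smoothness conditions on the density or the class. We show that for each $t<d/2$ it fails for some translation invariant pregaussian class, even if the smoothing is designed for that class (Theorem 7). The procedures of [1, 11], which do work under Gaussian conditions, are not linear in the test function.

Several of the tools are classical. The correction combines hyperbolic crosses [7, 17] with the product formula behind twicing kernels [12], and exploits the joint regularity of set and density, as in [8]. Lower bounds for linear estimators by averaging over perturbations appear, for example, in [5]. Our perturbations are built from the plates used in harmonic analysis [16], and the planar construction is suggested by Lutwak's formula for affine surface area [10]. The contrast between flat and curved boundaries has a well known counterpart in discrepancy theory [2].

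Section 2 fixes notation. Section 3 contains a general lower bound and a general construction, Sect. 4 applies them, and Sect. 5 proves two geometric lemmas.

## 2 Notation and definitions

We write $U_\rho$ for the closed ball of radius $\rho$ about $0$, $\lambda$ for Lebesgue measure, $\|\cdot\|_q$ for the norm of $L^q(\lambda)$, and $\|\mu\|$ for total variation. The Fourier transform is $\hat g(\xi)=\int e^{-i\langle\xi,x\rangle}g(x)dx$. Sets are identified with their indicators, $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$, and expectations of suprema are outer expectations. The constants $c,C>0$ never depend on $n$ or on the unknown density. In lower bounds they do not depend on the estimator either.

Let $\|\cdot\|_{t,\infty}$ be the usual norm of $\mathsf C^t(\mathbb R^d)$ if $t>0$, and the supremum norm on bounded Borel functions if $t=0$. The model $\mathcal P_t$ consists of the densities supported in $U_1$ with $\|p\|_{t,\infty}\le B$. We take $B$ large enough that $\mathcal P_t$ contains a smooth density $p_0$, positive on $U_{1/2}$, with $\|p_0\|_{t,\infty}<B$. We fix such a $p_0$.

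**Definition 1** A *linear estimator* is $\tilde{\mathbb P}_n=n^{-1}\sum_{i=1}^nk_n(X_i,\cdot)$, where $y\mapsto k_n(y,\cdot)$ is a measurable family of signed measures with $\sup_y\|k_n(y,\cdot)\|<\infty$. If these measures have densities $k_n(y,x)$, it is a *linear density estimator*, and its density is written $\tilde p_n$. It is a *kernel estimator* if $k_n(y,x)$ depends only on $x-y$.

**Definition 2** A sequence of density estimators is *plug-in* for $(\mathcal D,t)$ if

$$\sup_{p\in\mathcal P_t}E\|\tilde p_n-p\|_2^2=O\big(n^{-2t/(2t+d)}\big)\quad\text{and}\quad\sup_{p\in\mathcal P_t}\sqrt n\,E\|\tilde{\mathbb P}_n-\mathbb P_n\|_{\mathcal D}\to0.\tag{1}$$

If $\mathcal D$ is $\mathbb P$-Donsker, the second condition implies the UCLT $\sqrt n(\tilde{\mathbb P}_n-\mathbb P)\rightsquigarrow_{\ell^\infty(\mathcal D)}\mathbb G$, where $\mathbb G$ is the $\mathbb P$-Brownian bridge. For $t=0$, the first condition asks only that the MISE stay bounded.

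**Definition 3** A translation invariant class $\mathcal D$ of Borel sets is *regular* if its bracketing numbers in $L^2(U_1,\lambda)$ grow at most polynomially, and

$$\lambda\big((D\triangle(D+z))\cap U_1\big)\le C|z|,\qquad D\in\mathcal D,\ z\in\mathbb R^d.\tag{2}$$

Regular classes are Donsker for every $p\in\mathcal P_t$, by the bracketing central limit theorem [6]. The translates of a bounded set form a regular class if the $\varepsilon$-neighbourhood of its boundary has volume $O(\varepsilon)$. To see this, discretize the translation and use inner and outer parallel sets as brackets.

Finally, fix a smooth nonincreasing $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. In any dimension define $\varphi=\Delta_0$ and $\Delta_j$, $j\ge1$, by

$$\hat\varphi(\xi)=\vartheta(|\xi|),\qquad\hat\Delta_j(\xi)=\vartheta(2^{-j}|\xi|)-\vartheta(2^{1-j}|\xi|).$$

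Then $\hat\Delta_j\ge0$, $\sum_j\hat\Delta_j=1$ and $\sup_j\|\Delta_j\|_1<\infty$.

## 3 Bias and variance of linear estimators

### 3.1 A trace inequality

Fix a linear estimator and drop the index $n$. Write $k(y,f)=\int f(x)k(y,dx)$ and

$$k^\circ(y,\cdot)=k(y,\cdot)-\int k(y',\cdot)p_0(y')dy'.$$

For a linear density estimator put

$$V=\iint k^\circ(y,x)^2p_0(y)\,dx\,dy=nE_{p_0}\|\tilde p_n-E_{p_0}\tilde p_n\|_2^2.$$

Let $\mathcal H_t$ be the Banach space of functions $q$ supported in $U_{1/2}$ with $\|q\|_{t,\infty}<\infty$, and set $q^\circ=q-(\int q)p_0$. For bounded $f$ define

$$\beta(f)=\sup\Big\{\Big|\int q^\circ(y)\big(k(y,f)-f(y)\big)dy\Big|:q\in\mathcal H_t,\ \|q\|_{t,\infty}\le1\Big\},$$

and let $\beta(\mathcal F)=\sup_{f\in\mathcal F}\beta(f)$. There is $\eta>0$ such that $p_0\pm\eta q^\circ\in\mathcal P_t$ for all these $q$. Subtracting the biases at the two densities gives

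$$\eta\,\beta(\mathcal F)\le\sup_{p\in\mathcal P_t}\|E\tilde{\mathbb P}_n-\mathbb P\|_{\mathcal F}.\tag{3}$$

Thus (1) forces $V=O(n^{d/(2t+d)})$ and $\beta(\mathcal D)=o(n^{-1/2})$. Consequently, no linear estimator is plug-in for $(\mathcal D,t)$ if all linear density estimators satisfy

$$\beta(\mathcal D)\ge c(1+V)^{-\gamma}\quad\text{with}\quad\gamma\le\frac td+\frac12.\tag{4}$$

**Theorem 1** *Let $m$ be a $\sigma$-finite measure, and let $f_\omega(x)$ and $q_\omega(y)$ be jointly measurable, with $|f_\omega|\le1$ and $q_\omega\in\mathcal H_t$. Suppose that $\|q_\omega\|_{t,\infty}\le a(\omega)$ and $\beta(f_\omega)\le b(\omega)$, where $a$ and $ab$ are $m$-integrable. Put*

$$M(x,y)=\int f_\omega(x)q_\omega(y)\,dm(\omega),\qquad T(M)=\int M(y,y)dy-\iint M(x,y)p_0(x)\,dx\,dy.$$

*Then*

$$\Big|T(M)-\iint M(x,y)\,k^\circ(y,dx)\,dy\Big|\le\int ab\,dm.\tag{5}$$

*For a linear density estimator, it follows that*

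$$|T(M)|\le\int ab\,dm+C\sqrt V\,\|M\|_2.\tag{6}$$

*Proof* We have

$$\int q^\circ(y)\big(k(y,f)-f(y)\big)dy=\int q(y)k^\circ(y,f)dy-\int qf+\int q\int fp_0.$$

For $(f,q)=(f_\omega,q_\omega)$, the left side is at most $a(\omega)b(\omega)$ in absolute value. Integrating in $\omega$ and using Fubini's theorem gives (5). Since $M$ vanishes unless $y\in U_{1/2}$, where $p_0\ge c$, the Cauchy–Schwarz inequality gives (6). □

### 3.2 Correcting a kernel

From now on, $K$ is a bounded even function supported in $U_1$, with integral one and vanishing moments of orders $1,\dots,\lfloor t\rfloor$. The bandwidth is $h=h_n\simeq n^{-\alpha}$ with $\alpha>0$. Given an even Schwartz function $H_n$, set

$$K_n^*=K_h+H_n-K_h*H_n,\quad\text{so that}\quad\delta_0-K_n^*=(\delta_0-K_h)*(\delta_0-H_n).\tag{7}$$

We must allow $\|H_n\|_1\to\infty$, so the UCLTs for approximate identities in [8, 19] do not apply.

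**Theorem 2** *Let $\mathcal D$ be regular. Suppose that, for large $n$,*

(i) *$0\le\hat H_n\le1$, $\hat H_n=1$ on $U_{n^c}$, and $\|H_n\|_1\le(\log n)^C$;*

(ii) *$\|H_n\|_2^2=o(h^{-d})$;*

(iii) *$\int(\mathbf 1_D-H_n*\mathbf 1_D)g=o(n^{-1/2})$, uniformly over $D\in\mathcal D$ and over $g$ supported in $U_2$ with $\|g\|_\infty\le h^t$ and $\|g\|_{t,\infty}\le1$.*

*Then, uniformly in $p\in\mathcal P_t$,*

$$E\|\mathbb P_n*K_n^*-p\|_2^2\le(1+o(1))\,E\|\mathbb P_n*K_h-p\|_2^2,\qquad\sqrt n\,E\|\mathbb P_n*K_n^*-\mathbb P_n\|_{\mathcal D}\to0.\tag{8}$$

*In particular, if $\alpha=1/(2t+d)$, the estimator is plug-in for $(\mathcal D,t)$.*

*Proof* By (7), (i) and Plancherel's theorem, the correction does not increase the integrated squared bias. The integrated variance of $\mathbb P_n*(H_n-K_h*H_n)$ is at most $C\|H_n\|_2^2/n=o(1/(nh^d))$. That of $\mathbb P_n*K_h$ is $\|K\|_2^2/(nh^d)+O(1/n)$. This proves the first part of (8).

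Put $\mu=\delta_0-K_n^*$ and $\nu_n=\sqrt n(\mathbb P_n-\mathbb P)$. For $f=\mathbf 1_D$,

$$\sqrt n(\mathbb P_n-\mathbb P_n*K_n^*)f=\nu_n(\mu*f)+\sqrt n\int(f-H_n*f)(p-K_h*p).$$

By Taylor's formula, a fixed multiple of $p-K_h*p$ is an admissible $g$ in (iii). So the last term tends to zero uniformly.

For the first term let $\rho=n^c/2$ and $\varphi_{1/\rho}=\rho^d\varphi(\rho\,\cdot)$. By (i), $\mu*\varphi_{1/\rho}=0$. Hence

$$\nu_n(\mu*f)=\iint\nu_n(\mathbf 1_{D+y}-\mathbf 1_{D+y+z/\rho})\,\varphi(z)\,dz\,d\mu(y).$$

Let $\mathcal D'=\{\mathbf 1_D-\mathbf 1_{D+z}:D\in\mathcal D,\ |z|\le\rho^{-1/2}\}$. Splitting the integral at $|z|=\rho^{1/2}$ gives

$$\sup_{D\in\mathcal D}|\nu_n(\mu*\mathbf 1_D)|\le C\|\mu\|\big(\|\nu_n\|_{\mathcal D'}+\rho^{-1}\|\nu_n\|_{\mathcal D}\big).\tag{9}$$

For a uniformly bounded class with polynomial bracketing numbers and $L^2(\mathbb P)$-radius at most $\delta\le1$, Lemma 3.4.2 of [20] bounds the expected supremum of $|\nu_n|$ by

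$$C\Big(\delta\sqrt{\log(2/\delta)}+n^{-1/2}\log(2/\delta)\Big).$$

The constant is uniform in $p$ because $p\le B$. We take $\delta=1$ for $\mathcal D$ and, by (2), $\delta=C\rho^{-1/4}$ for $\mathcal D'$. The bracket in (9) then has expectation bounded by a negative power of $n$, whereas $\|\mu\|$ is bounded by a power of $\log n$. This proves (8). The last assertion follows because the MISE of $\mathbb P_n*K_h$ is $O(h^{2t}+1/(nh^d))$. □

Most of our corrections are of the following form. Split $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_k}$. For $\mathbf j\in\{0,1,\dots\}^k$ write $|\mathbf j|=\sum_ij_i$ and $\Delta_{\mathbf j}=\Delta_{j_1}\otimes\dots\otimes\Delta_{j_k}$. For $\tau\ge0$ and $J\ge1$ define

$$H^{J,\tau}=\sum_{\tau\max_ij_i+|\mathbf j|\le J}\Delta_{\mathbf j},\qquad\gamma_\tau=\min_{\emptyset\ne I\subseteq\{1,\dots,k\}}\frac{\tau+|I|}{d_I},\qquad d_I=\sum_{i\in I}d_i.\tag{10}$$

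**Lemma 1** *The Fourier transform of $H^{J,\tau}$ takes values in $[0,1]$, equals $1$ for $|\xi|\le2^{J/(\tau+k)-1}$, and has support of measure at most $CJ^k2^{J/\gamma_\tau}$. Moreover $\|H^{J,\tau}\|_1\le CJ^k$.*

*Proof* The sum has at most $CJ^k$ terms, and includes all $\mathbf j$ with $\max_ij_i\le J/(\tau+k)$. This gives everything except the bound on the support. The support of $\hat\Delta_{\mathbf j}$ has measure at most $C2^{\sum_id_ij_i}$. With $I_l=\{i:j_i\ge l\}$,

$$\sum_id_ij_i=\sum_{l=1}^{\max_ij_i}d_{I_l}\le\frac1{\gamma_\tau}\sum_{l=1}^{\max_ij_i}(\tau+|I_l|)=\frac{\tau\max_ij_i+|\mathbf j|}{\gamma_\tau}\le\frac J{\gamma_\tau}.\qquad\square$$

## 4 Application of Theorems 1 and 2 to classes of sets and functions

### 4.1 Classes of sets

In this subsection $d\ge2$.

#### 4.1.1 Polyhedra and distribution functions

Fix a finite set $N$ of unit vectors and an integer $k_0$. Let $\mathcal D(N,k_0)$ be the class of all Boolean combinations of at most $k_0$ half-spaces $\{\langle u,x\rangle\le b\}$, with $u\in N$ and $b\in\mathbb R$. A set is *polyhedral* if it belongs to such a class. Orthants and boxes are the main examples. Discretizing the offsets $b$ shows that $\mathcal D(N,k_0)$ is regular.

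**Theorem 3** *Let $t\ge0$ and $h\simeq n^{-\alpha}$ with $\alpha>1/(2t+2d)$. There are corrections $H_n$ such that (8) holds for $\mathcal D(N,k_0)$. In particular, for every $d$ and $t$ there is a kernel estimator that is plug-in for the distribution function.*

*Proof* We may assume that $N$ spans $\mathbb R^d$. We first reduce to orthants. The indicator of a set in the class is a multilinear polynomial, with bounded coefficients, in the indicators $e_i$ of half-spaces $\{\langle u_i,x\rangle\le b_i\}$.

Suppose the normals in one monomial are dependent, say $\sum_{i\in S}c_iu_i=0$ with all $c_i\ne0$. After a change of sign, $\sum_Sc_ib_i\le0$. The numbers $c_i(b_i-\langle u_i,x\rangle)$, $i\in S$, then cannot all be positive. Therefore

$$\prod_{i\in S:\,c_i>0}e_i\prod_{i\in S:\,c_i<0}(1-e_i)=0\quad\text{a.e.}$$

Expanding this identity expresses the monomial through monomials of lower degree. By iteration, $\mathbf 1_D$ is a.e. a linear combination, with bounded sum of absolute coefficients, of functions $F\circ A$. Here the rows of the matrix $A$ form a basis taken from $N$, and $F(y)=\prod_{i=1}^d\mathbf 1\{y_i\le b_i\}$ with $b_i\in(-\infty,\infty]$.

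Let $G=H^{J,0}$ for the splitting into $d$ lines, for which $\gamma_0=1$. Put $\|f\|_*=\sup_a\int_{a+[0,1]^d}|f|$. In one dimension, $\Delta_j*\mathbf 1_{(-\infty,b]}$ is bounded for $j=0$, and has $L^1$ norm at most $C2^{-j}$ for $j\ge1$. Thus

$$\|F-G*F\|_*\le C\sum_{|\mathbf j|>J}2^{-|\mathbf j|}\le CJ^d2^{-J}.$$

Set $G_A=|\det A|\,G\circ A$, and define $H$ by $1-\hat H=\prod_A(1-\hat G_A)$, the product being over the finitely many matrices $A$. The norm $\|\cdot\|_*$ changes by a bounded factor under each $A$, and $\|\mu*f\|_*\le\|\mu\|\,\|f\|_*$. To bound $(\delta_0-H)*(F\circ A)$, apply the factor $\delta_0-G_A$ first and estimate the other factors by Lemma 1. We obtain

$$\sup_{D}\|\mathbf 1_D-H*\mathbf 1_D\|_*\le CJ^C2^{-J},\qquad\|H\|_2^2\le CJ^d2^J,\qquad\|H\|_1\le CJ^C.$$

Also $0\le\hat H\le1$, and $\hat H=1$ on a ball of radius $c2^{J/d}$.

Choose $\theta\in(0,d)$ with $\alpha(t+\theta)>1/2$, and let $2^J=h^{-\theta}$. Conditions (i)–(iii) of Theorem 2 follow. □

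*Remark 1* At the optimal bandwidth, $\theta=3d/4$ works for every $t$, so the correction depends only on $h$ and $N$. For $t=0$ and $1/(2d)<\alpha<1/d$, the corrected estimator is consistent in MISE and satisfies the UCLT at every $p\in\mathcal P_0$.

#### 4.1.2 Curved boundaries

Let $D$ be a bounded set of finite perimeter. We say that $D$ has a *patch of rank $r$* if, in suitable orthogonal coordinates near some boundary point, it is the region $\{x_d>g(x')\}$ up to a null set, and one of the following holds:

(a) $g$ is smooth, and its Hessian at that point has rank $r$;

(b) $r=d-1$, and $g$ is convex with positive definite second derivative on a set of positive measure.

In (b) the second derivative is that of Alexandrov's theorem, which gives a convex function a second order Taylor expansion almost everywhere [15]. Every bounded $C^2$ domain satisfies (b) near a boundary point farthest from the origin.

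**Lemma 2** *Let $D$ have a patch of rank $r$, or let $D\subset\mathbb R$ be a bounded interval and $r=0$. Let $\rho>0$. After a translation of $D$, there are a smooth probability density $w$ and, for all large $L$, smooth functions $q_L$, all supported in $U_\rho$, such that*

$$\int q_L=0,\qquad\int_Dq_L\ge\frac cL,\qquad\|\partial^\kappa q_L\|_\infty\le C_\kappa L^{|\kappa|}\ \text{ for all multi-indices }\kappa.$$

*Moreover, $M_L(x,y)=\int w(z)\mathbf 1_D(x-z)q_L(y-z)dz$ satisfies $\|M_L\|_2\le CL^{-1-(r+1)/2}$.*

The proof is in Sect. 5.

**Theorem 4** *Let $t\ge0$. Let $\mathcal D$ be the class of translates of a set with a patch of rank $r$, or the class of all half-spaces, in which case put $r=d-1$. Then, for every $n$, every linear density estimator satisfies*

$$\beta(\mathcal D)\ge c(1+V)^{-(t+1)/(r+1)}.\tag{11}$$

*If $r=d-1$, no linear estimator is plug-in for $(\mathcal D,t)$.*

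*Proof* For translates, apply Theorem 1 to $f_z=\mathbf 1_{D+z}$, $q_z=q_L(\cdot-z)$ and $dm=w(z)dz$, using Lemma 2 with $\rho=1/4$. Here $T(M_L)=\int_Dq_L$ and $\|q_L\|_{t,\infty}\le CL^t$. So (6) reads

$$cL^{-1}\le C\beta(\mathcal D)L^t+C\sqrt V\,L^{-1-(r+1)/2}.\tag{12}$$

Take $L^{r+1}=C'(1+V)$ with $C'$ so large that the last term is at most half of the left side. This gives (11).

For half-spaces, choose an even Schwartz function $\Psi$ on $\mathbb R$ with $\Psi(0)=1$ and $\hat\Psi$ supported in $1\le|s|\le2$. Let $\chi$ be a smooth probability density supported in $U_{1/2}$. Put

$$f_{u,b}(x)=\mathbf 1\{\langle u,x\rangle>b\},\qquad q_{u,b}(y)=\chi(y)\,\Psi'\big(L(b-\langle u,y\rangle)\big).$$

Let $m$ be the product of the uniform law on the sphere and Lebesgue measure in $b$. Then $\|q_{u,b}\|_{t,\infty}\le CL^t(1+|b|)^{-2}$, and integration in $b$ gives

$$M(x,y)=L^{-1}\chi(y)\Phi(L(x-y)),\qquad\Phi(z)=\int\Psi(\langle u,z\rangle)du.$$

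The Fourier transform of $\Phi$ is a multiple of $|\xi|^{1-d}\hat\Psi(|\xi|)$, so $\Phi$ is a Schwartz function. Hence $T(M)=L^{-1}+O(L^{-1-d})$ and $\|M\|_2=CL^{-1-d/2}$. This is again (12), with $r=d-1$.

The last assertion follows from (4), since $(t+1)/d\le t/d+1/2$. □

*Remark 2* For $r=d-1$ the bound is sharp. The kernel $2K_h-K_h*K_h$ has $V\le Ch^{-d}$, and by (2) its bias is at most

$$\Big|\int(\mathbf 1_D-K_h*\mathbf 1_D)(p-K_h*p)\Big|\le Ch^{t+1}.$$

So the exponent $t+1$ in Proposition 4 of [8] cannot be improved by any linear method. Specifically:

- A linear estimator with optimal MISE has worst case bias at least $cn^{-(t+1)/(2t+d)}$ on balls.
- A linear estimator with risk $O(n^{-1/2})$ on balls, uniformly over $\mathcal P_t$, has MISE at least $cn^{d/(2t+2)-1}$ at $p_0$ for large $n$. If $d\ge2t+2$, its MISE does not tend to zero.

Call a bounded set $D$ of finite perimeter *piecewise smooth* if it is the interior of its closure and the following holds. Outside a closed set $Z$ of zero $(d-1)$-dimensional Hausdorff measure, $\partial D$ is a smooth hypersurface with finitely many components, and $D$ lies locally on one side of it.

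**Corollary 1** *Let $\mathcal D$ be the class of translates of a piecewise smooth set $D$. The following are equivalent:*

(i) *$D$ is polyhedral;*

(ii) *for every $t\ge0$, some kernel estimator is plug-in for $(\mathcal D,t)$;*

(iii) *some linear estimator is plug-in for $(\mathcal D,0)$.*

*Proof* Theorem 3 shows that (i) implies (ii), and (ii) obviously implies (iii).

Assume (iii). By (11) and (4), there is no patch of rank $r\ge1$. So each component of $\partial D\setminus Z$ lies in a hyperplane. These finitely many hyperplanes divide space into open cells. Each cell remains connected when $Z$ is removed, and then does not meet $\partial D$. Since $D$ is the interior of its closure, it is the interior of a union of closed cells, and hence polyhedral. □

#### 4.1.3 Product sets

Between polyhedra and balls, the answer can depend on $t$. Let $D=D_1\times\dots\times D_k$, where $D_i\subset\mathbb R^{d_i}$ is a bounded $C^2$ domain, or a bounded interval if $d_i=1$. Let $\mathcal D$ be the class of its translates.

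**Theorem 5** *Let $t\ge0$. If*

$$\frac{t+|I|}{d_I}>\frac td+\frac12\quad\text{for every nonempty }I\subseteq\{1,\dots,k\},\tag{13}$$

*then (8) holds at the optimal bandwidth for suitable $H_n$, so a plug-in kernel estimator exists. If (13) fails, no linear estimator is plug-in for $(\mathcal D,t)$.*

*Proof* Condition (13) says that $d\gamma_t>t+d/2$. Suppose it holds. Choose $\theta$ strictly between these two numbers, and let $H_n=H^{J,t}$ with $2^J=h^{-\theta}$. The class is regular, and Lemma 1 gives (i) and (ii) of Theorem 2.

Each $D_i$ has finite perimeter, so $\|\Delta_{\mathbf j}*\mathbf 1_D\|_1\le C2^{-|\mathbf j|}$. For $\mathbf j\ne0$, let $j_i$ be its largest entry. Write $\Delta_{j_i}=\Delta_{j_i}*\tilde\Delta_{j_i}$, where $\tilde\Delta_{j_i}$ is a dilate of a fixed even Schwartz function with Fourier transform supported in an annulus. All its moments vanish. Convolving $g$ with it in the $i$-th variable therefore gives a function bounded by $C2^{-tj_i}\|g\|_{t,\infty}$. So, for $\|g\|_{t,\infty}\le1$,

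$$\Big|\int(\mathbf 1_D-H_n*\mathbf 1_D)g\Big|\le C\sum_{t\max_ij_i+|\mathbf j|>J}2^{-t\max_ij_i-|\mathbf j|}\le CJ^k2^{-J}=o(n^{-1/2}).$$

The same bound holds for all translates, which is (iii).

For the converse, fix a nonempty $I$. For $i\in I$, take $w$ and $q_L$ from Lemma 2 in $\mathbb R^{d_i}$, with $r=d_i-1$ and $\rho=1/(4k)$. For $i\notin I$, translate $D_i$ so that $0$ is an interior point, and let both functions be a fixed smooth probability density supported in $D_i\cap U_\rho$. Apply Theorem 1 to the translates of the tensor products, as in the proof of Theorem 4. The function $M$ factorizes, and (6) gives

$$cL^{-|I|}\le C\beta(\mathcal D)L^t+C\sqrt V\,L^{-|I|-d_I/2}.$$

Hence $\beta(\mathcal D)\ge c(1+V)^{-(t+|I|)/d_I}$. If (13) fails for $I$, this is (4). □

For example, a circular cylinder in $\mathbb R^3$ admits a plug-in kernel exactly when $t>0$. The product of a three-dimensional ball and a square admits one exactly when $t>5/4$. The product of two discs never does.

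#### 4.1.4 Convex bodies in the plane

In the critical dimension $d=2$, no smoothness of the boundary is needed. Let $D$ be a convex body, $\sigma$ arc length on $\partial D$, and $\nu$ the outer normal. The angle of $\nu$ is a monotone function of arc length. Its derivative, the curvature, exists $\sigma$-a.e.

We now let the bandwidth depend on the direction in frequency space.

**Lemma 3** *Let $\ell$ be a smooth, even, positive function on the unit circle. Define $H$ by $\hat H(\xi)=\vartheta\big(|\xi|/\ell(\xi/|\xi|)\big)$, and let $H_\delta=\delta^{-2}H(\cdot/\delta)$. Then*

$$\lim_{\delta\to0}\delta^{-1}\|\mathbf 1_D-H_\delta*\mathbf 1_D\|_1=c_0\int_{\partial D}\frac{d\sigma}{\ell(\nu)},$$

*where $c_0$ depends only on $\vartheta$.*

The proof is in Sect. 5.

**Theorem 6** *Let $\mathcal D$ be the class of translates of a convex body $D\subset\mathbb R^2$, and let $t\ge0$. If the curvature of $\partial D$ vanishes $\sigma$-a.e., then (8) holds at the optimal bandwidth for suitable $H_n$, so a plug-in kernel estimator exists. Otherwise no linear estimator is plug-in for $(\mathcal D,t)$.*

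*Proof* If the curvature is positive on a set of positive length, then $D$ has a patch of type (b), and Theorem 4 applies.

Suppose it vanishes a.e. A real function maps the set where its derivative is zero to a Lebesgue null set. So the measure $S=\sigma\circ\nu^{-1}$ is carried by a null subset of the circle. Given $\eta\in(0,1)$, choose a compact symmetric null set $Z$ with $S(Z^c)\le\eta$. Then choose a smooth even $\ell$ with

$$1\le\ell\le1/\eta,\qquad\ell=1/\eta\ \text{ on }Z,\qquad\int\ell^2\le4\pi.$$

It follows that $\int\ell^{-1}dS\le C\eta$ and $\|H\|_2^2\le C$, with $C$ independent of $\eta$.

Put $\delta=h/\sqrt\eta$. By Lemma 3, for $n\ge n(\eta)$ we have

$$\|H_\delta\|_2^2\le C\eta h^{-2},\qquad\|\mathbf 1_D-H_\delta*\mathbf 1_D\|_1\le C\sqrt\eta\,h,\qquad\|H_\delta\|_1\le\log n,$$

and $\hat H_\delta=1$ on the ball of radius $h^{-1/2}$. Let $\eta=\eta_n\to0$ so slowly that $n\ge n(\eta_n)$ for large $n$. Since $h^{t+1}\simeq n^{-1/2}$, Theorem 2 applies. □

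*Remark 3* The condition in Theorem 6 says that the affine perimeter of $D$ is zero. It holds for most convex bodies in the sense of Baire category [22], including some that are strictly convex with $C^1$ boundary. For $d\ge3$, Theorem 4 shows that the Gauss curvature of a convex body must vanish a.e. for a linear plug-in estimator to exist. Theorem 5 shows that this is not sufficient in general. We do not have a criterion for all convex bodies in these dimensions.

### 4.2 Pregaussian classes

We now drop the requirement on the MISE, and allow $d\ge1$. For $d/2<s<d$ let $\mathcal F_s=\mathcal E\cup\mathcal G_s$, where

$$\mathcal E=\Big\{\frac{\cos(\langle\xi,\cdot\rangle+\phi)}{\log(e+|\xi|)}:\xi\in\mathbb R^d,\ \phi\in\mathbb R\Big\},\qquad\mathcal G_s=\big\{g_{L,y}=L^{d-s}e^{-L^2|\cdot-y|^2/2}:L\ge1,\ y\in\mathbb R^d\big\}.$$

**Theorem 7** *The class $\mathcal F_s$ is translation invariant, and it is $\mathbb P$-pregaussian for every bounded density supported in $U_1$. Let $0\le t<d-s$.*

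(a) *For large $n$, every linear estimator satisfies*

$$\sup_{p\in\mathcal P_t}E\|\tilde{\mathbb P}_n-\mathbb P\|_{\mathcal F_s}\ge\frac{c\,n^{-t/(t+d-s)}}{\log n},$$

*which is of larger order than $n^{-1/2}$.*

(b) *For any signed measures $\mu_n$ with $\sup_n\|\mu_n\|<\infty$, there is $p\in\mathcal P_t$ for which $\sqrt n\|\mathbb P_n*\mu_n-\mathbb P\|_{\mathcal F_s}$ is not bounded in probability.*

*Proof* Translation invariance is clear. The elements of $\mathcal E$ with $|\xi|\ge e^{1/\varepsilon}$ are bounded by $\varepsilon$. Discretizing the other parameters shows that the entropy of $\mathcal E$ in the supremum norm on $U_1$ is $O(1/\varepsilon)$. Next, $\|g_{L,y}\|_2=CL^{d/2-s}$. So the $L^2(\mathbb P)$ norm of $g_{L,y}$ exceeds $\varepsilon$ only if $L$ and $|y|$ are bounded by a power of $1/\varepsilon$. On that range, the parametrization has a Lipschitz constant bounded by such a power. The entropy of $\mathcal G_s$ is therefore $O(\log(1/\varepsilon))$. Dudley's entropy theorem [6] shows that $\mathcal F_s$ is pregaussian.

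Let $L=n^{1/(t+d-s)}$, and let $\chi$ be a smooth probability density supported in $U_{1/2}$. Apply Theorem 1 with $f_\omega=\cos(\langle\xi,\cdot\rangle+\phi)$ and $q_\omega=\chi f_\omega$. Here $\xi$ is $N(0,L^2I)$, and $\phi$ is independent and uniform on $[0,2\pi]$. Then

$$M(x,y)=\tfrac12\chi(y)e^{-L^2|x-y|^2/2},\qquad T(M)=\tfrac12+O(L^{-d}).$$

We may take $a=C(1+|\xi|)^t$ and $b=\beta(\mathcal E)\log(e+|\xi|)$. So (5) becomes

$$\Big|1-L^{s-d}\int\chi(y)\,k^\circ(y,g_{L,y})\,dy\Big|\le CL^{-d}+C\beta(\mathcal E)L^t\log L.\tag{14}$$

(a) Let $R$ denote the maximal risk. By (3), $\beta(\mathcal E)\le CR$. Conditioning on $X_1$ and using Jensen's inequality gives

$$E_{p_0}\|k^\circ(X_1,\cdot)\|_{\mathcal G_s}\le nE_{p_0}\|\tilde{\mathbb P}_n-E_{p_0}\tilde{\mathbb P}_n\|_{\mathcal G_s}\le2nR.$$

Since $\chi\le Cp_0$, (14) yields $1/2\le CR\,(nL^{s-d}+L^t\log L)$ for large $n$. As $nL^{s-d}=L^t$, this proves (a).

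(b) Suppose that boundedness in probability holds for every $p\in\mathcal P_t$. For $f\in\mathcal E$, the variance of $\sqrt n(\mathbb P_n*\mu_n)f$ is at most $\sup_n\|\mu_n\|^2$. By Chebyshev's inequality, $\sqrt n\|\mathbb P*\mu_n-\mathbb P\|_{\mathcal E}$ is then bounded for each $p$. Apply this to $p_0$ and to $p_0+\eta q^\circ$, for $q$ in the unit ball of $\mathcal H_t$. The uniform boundedness principle gives $\beta(\mathcal E)=O(n^{-1/2})$.

The right side of (14) therefore tends to zero. The centring term in $k^\circ$ contributes $O(L^{-d})$ to the left side. Hence

$$\int e^{-L^2|z|^2/2}d\mu_n(z)\to1.$$

Take two independent samples $(X_i)$ and $(X_i')$ from $p_0$, and put $Y_i=(\delta_{X_i}-\delta_{X_i'})*\mu_n$. Since $p_0$ is bounded,

$$E\int e^{-L^2|X_1'+z-X_1|^2/2}d|\mu_n|(z)=O(L^{-d}).$$

Thus $Y_1(g_{L,X_1})=L^{d-s}(1+o_P(1))$. Because $t<d-s$, we have $L^{d-s}/\sqrt n\to\infty$. So $\|Y_1\|_{\mathcal F_s}/\sqrt n\to\infty$ in probability.

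On the other hand, $2Y_1$ is the sum of the two measures $Y_1\pm\sum_{i\ge2}Y_i$, and each has the law of $\sum_iY_i$. By assumption $\|\sum_iY_i\|_{\mathcal F_s}=O_P(\sqrt n)$. This is a contradiction. □

*Remark 4* Every $t<d/2$ is covered by taking $s$ close to $d/2$, and part (b) includes all the approximate identities of [8]. The class $\mathcal E$ is Donsker, so it needs no smoothing. For $d=1$ and $5/6<s<1$, the class $\mathcal G_s$ is bounded in $B^s_{11}(\mathbb R)$, and Theorem 10 of [8] gives a kernel estimator that satisfies the UCLT on it for every $p\in\mathcal P_0$. So each of the two classes admits a suitable smoothing, while their union admits none.

## 5 Remaining proofs

### 5.1 Proof of Lemma 2

Choose a smooth $\psi$ supported in $\{1/2\le|v|\le1\}$ such that

$$\int_0^\infty\psi=1,\qquad\int v^j\psi(v)dv=0\quad(0\le j<d).$$

This is possible because $\mathbf 1\{v>0\}$ does not agree with a polynomial on that set. Then $|\hat\psi(v)|\le C\min(1,|v|^d)$.

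We shall construct $q_L$ with the stated pointwise and integral properties, supported in an arbitrarily small ball, and such that

$$|\hat q_L(\xi)|\le CL^{-1-r/2}\min(1,|\xi|/L).\tag{15}$$

A translation then moves this ball into $U_\rho$.

*Intervals and patches of type* (a). For an interval with left endpoint $0$, take $q_L=\psi(L\,\cdot)$. For a smooth patch, take

$$q_L(x)=\chi(x')\,\psi\big(L(x_d-g(x'))\big),$$

where $\chi$ is a smooth probability density with small support near the given point. The derivative bounds are clear, $\int q_L=0$, and $\int_Dq_L=1/L$ for large $L$. Moreover

$$\hat q_L(\xi)=L^{-1}\hat\psi(\xi_d/L)\int\chi(x')e^{-i(\langle\xi',x'\rangle+\xi_dg(x'))}dx'.$$

Littman's theorem ([9]; see also [18, Chap. VIII]) states that a smooth compactly supported density on a hypersurface with at least $r$ nonzero principal curvatures has Fourier transform $O(|\xi|^{-r/2})$. The last integral is therefore at most $C|\xi_d|^{-r/2}$ in absolute value. Since $d-r/2\ge1$, (15) follows.

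*Patches of type* (b). Write $g_y(x')=g(y)+\langle\nabla g(y),x'-y\rangle$. By countable subadditivity, there are $A>1$ and a set $E$ of positive outer measure, of diameter less than $1/A$ and as small as we wish, such that $|\nabla g|\le A$ on $E$ and

$$A^{-1}|x'-y|^2\le g(x')-g_y(x')\le A|x'-y|^2,\qquad y\in E,\ |x'-y|\le1/A.\tag{16}$$

Adding the lower bounds for two points $y,y'\in E$ gives

$$|\nabla g(y)-\nabla g(y')|\ge2A^{-1}|y-y'|.\tag{17}$$

Let $Y$ be a maximal $L^{-1/2}$-separated subset of $E$. The balls of radius $L^{-1/2}$ about its points cover $E$, so $|Y|\ge cL^{(d-1)/2}$. Let $\chi$ be a smooth probability density on $\mathbb R^{d-1}$, supported in the ball of radius $1/(2\sqrt A)$. Define

$$q_L(x)=\sum_{y\in Y}\chi\big(\sqrt L(x'-y)\big)\,\psi\big(L(x_d-g_y(x'))\big).$$

The summands have integral zero and disjoint supports. This gives $\int q_L=0$ and the derivative bounds.

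On the support of a summand, (16) gives $0\le L(g-g_y)\le1/4$. Since $\psi$ vanishes on $(-1/2,1/2)$, the integral of that summand over $D$ is exactly $L^{-(d+1)/2}$. Hence $\int_Dq_L\ge c/L$.

By a change of variables,

$$|\hat q_L(\xi)|\le L^{-(d+1)/2}\,|\hat\psi(\xi_d/L)|\sum_{y\in Y}\Big|\hat\chi\Big(\frac{\xi'+\xi_d\nabla g(y)}{\sqrt L}\Big)\Big|.$$

By (17), the arguments of $\hat\chi$ are $2|\xi_d|/(AL)$-separated in $\mathbb R^{d-1}$. Since $\hat\chi$ decays rapidly, the sum is at most $C(1+L/|\xi_d|)^{d-1}$. Together with the bound on $\hat\psi$, this proves (15) with $r=d-1$.

*The norm of $M_L$.* Let $w$ be any smooth probability density supported in $U_\rho$, and put $f=\mathbf 1_D$. The Fourier transform of $M_L$ is $\hat f(\xi)\hat q_L(\zeta)\hat w(\xi+\zeta)$. Also

$$\min(1,|\zeta|/L)\le(1+|\xi+\zeta|)\min\big(1,(1+|\xi|)/L\big).$$

By (15) and the rapid decay of $\hat w$,

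$$\|M_L\|_2^2\le CL^{-2-r}\int|\hat f(\xi)|^2\min\big(1,(1+|\xi|)/L\big)^2d\xi.$$

The average of $|1-e^{i\langle\xi,z\rangle}|^2$ over $|z|\le1/L$ is at least $c\min(1,|\xi|/L)^2$. So the last integral is at most

$$CL^{-2}\lambda(D)+C\sup_{|z|\le1/L}\lambda\big(D\triangle(D+z)\big)\le C/L,$$

because $D$ has finite perimeter. Hence $\|M_L\|_2^2\le CL^{-3-r}$. □

### 5.2 Proof of Lemma 3

The function $\hat H$ equals $1$ near the origin, so $H$ is an even Schwartz function with integral one. We may assume that $U_\rho\subset D$ for some $\rho>0$. Use the coordinates $x=(1+\delta v)y$, with $y\in\partial D$ and $v>-1/\delta$. In these coordinates

$$dx=\delta(1+\delta v)\langle y,\nu(y)\rangle\,dv\,d\sigma(y).$$

By convexity, $x$ is at distance at least $\rho\delta|v|$ from $\partial D$. Therefore

$$|\mathbf 1_D(x)-H_\delta*\mathbf 1_D(x)|\le\int_{|z|\ge\rho|v|}|H(z)|dz\le C(1+|v|)^{-3}.\tag{18}$$

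Suppose $\partial D$ has a unique normal $u$ at $y$, as it does $\sigma$-a.e. Then, as $\delta\to0$, the sets $(D-x)/\delta$ converge locally in measure to the half-plane $\{z:\langle z,u\rangle\le-v\langle y,u\rangle\}$.

The marginal of $H$ in direction $u$ has Fourier transform $\vartheta(|\cdot|/\ell(u))$. It is thus $\ell(u)\varphi(\ell(u)\,\cdot)$, with $\varphi$ taken in one dimension. Let $e=\mathbf 1_{(-\infty,0]}-\varphi*\mathbf 1_{(-\infty,0]}$. For $v\ne0$, the left side of (18) converges to $|e(\ell(u)\langle y,u\rangle v)|$. By (18) and dominated convergence,

$$\delta^{-1}\|\mathbf 1_D-H_\delta*\mathbf 1_D\|_1\to\int_{\partial D}\int_{\mathbb R}\big|e\big(\ell(\nu)\langle y,\nu\rangle v\big)\big|\,\langle y,\nu\rangle\,dv\,d\sigma(y)=\|e\|_1\int_{\partial D}\frac{d\sigma}{\ell(\nu)}.\qquad\square$$

## References

1. Bartl, D., Mendelson, S.: Uniform mean estimation via generic chaining. arXiv:2502.15116
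2. Beck, J., Chen, W.W.L.: Irregularities of Distribution. Cambridge University Press, Cambridge (1987)
3. Beutner, E., Zähle, H.: Donsker results for the empirical process indexed by functions of locally bounded variation and applications to the smoothed empirical process. Bernoulli **29**, 205–228 (2023)
4. Bickel, P.J., Ritov, Y.: Nonparametric estimators which can be 'plugged-in'. Ann. Statist. **31**, 1033–1053 (2003)
5. Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D.: Density estimation by wavelet thresholding. Ann. Statist. **24**, 508–539 (1996)
6. Dudley, R.M.: Uniform Central Limit Theorems. Cambridge University Press, Cambridge (1999)
7. Dũng, D., Temlyakov, V., Ullrich, T.: Hyperbolic Cross Approximation. Birkhäuser, Cham (2018)
8. Giné, E., Nickl, R.: Uniform central limit theorems for kernel density estimators. Probab. Theory Relat. Fields **141**, 333–387 (2008)
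9. Littman, W.: Fourier transforms of surface-carried measures and differentiability of surface averages. Bull. Amer. Math. Soc. **69**, 766–770 (1963)
10. Lutwak, E.: Extended affine surface area. Adv. Math. **85**, 39–68 (1991)
11. Mendelson, S., Zinn, J.: Modified empirical CLT's under only pre-Gaussian conditions. In: High Dimensional Probability IV, IMS Lecture Notes, vol. 51, pp. 173–184 (2006)
12. Newey, W.K., Hsieh, F., Robins, J.M.: Twicing kernels and a small bias property of semiparametric estimators. Econometrica **72**, 947–962 (2004)
13. Radulović, D., Wegkamp, M.: Weak convergence of smoothed empirical processes. Beyond Donsker classes. In: High Dimensional Probability II, Progr. Probab. **47**, pp. 89–105. Birkhäuser, Boston (2000)
14. Radulović, D., Wegkamp, M.: Uniform central limit theorems for pregaussian classes of functions. In: High Dimensional Probability V, IMS Collections, vol. 5, pp. 84–102 (2009)
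15. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
16. Seeger, A., Sogge, C.D., Stein, E.M.: Regularity properties of Fourier integral operators. Ann. of Math. **134**, 231–251 (1991)
17. Smolyak, S.A.: Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math. Dokl. **4**, 240–243 (1963)
18. Stein, E.M.: Harmonic Analysis. Princeton University Press, Princeton (1993)
19. van der Vaart, A.W.: Weak convergence of smoothed empirical processes. Scand. J. Statist. **21**, 501–504 (1994)
20. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)
21. Yukich, J.E.: Weak convergence of smoothed empirical processes. Scand. J. Statist. **19**, 271–279 (1992)
22. Zamfirescu, T.: The curvature of most convex surfaces vanishes almost everywhere. Math. Z. **174**, 135–139 (1980)
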